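# A Short Proof of the Axiomatic Characterization of do-Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The *do*-Shapley values divide a causal effect among its causes. The main theorem of Jung et al. (2022) characterizes them by four axioms, one of which is a least-squares condition. In this paper, we prove that theorem in about one page, without importing any result. First, we show that the least-squares axiom holds because subtracting the Shapley value from a game leaves a residual whose Shapley value is zero. This removes the Gram-matrix computation used in earlier proofs. Next, we obtain uniqueness by testing the same orthogonality condition on explicit parity models. Finally, we extend the characterization to the models sharing any one causal diagram.

## 1. Introduction

When several variables are fixed by an intervention, one would like to know how much of the resulting effect is due to each. Heskes et al. (2020) and Jung et al. (2022) answer this question by applying the Shapley value (Shapley, 1953) to interventional expectations. In some models, no other answer is reasonable:

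**Example 1.** *A stairwell lamp is lit* ($Y=1$) *when its two switches are in the same position, and dark* ($Y=-1$) *otherwise. The positions are independent and uniform. Forcing one switch up leaves the mean of $Y$ at $0$, while forcing both up raises it to $1$. The switches play the same role, so each should receive $1/2$.*

Jung et al. (2022, Thm. 1) show that four axioms determine the answer in every model. Three of them express the reasoning in Example 1. The fourth asks that sums of contributions approximate interventional expectations in weighted least squares.

Their proof that the *do*-Shapley satisfies the fourth axiom is a citation of the regression theorem of Charnes et al. (1988). The proofs of that theorem known to us compute the Gram matrix of the regression, solve the resulting linear system, and compare the solution with Shapley's formula. Their proof of uniqueness recovers the coefficients of an unknown measure through two inductions, a further cited theorem, and a recurrence.

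In this paper, we neither solve the regression nor recover any coefficients. Our contributions are the following:

1. [Sec. 3] We give a short, self-contained proof of the characterization. One rearrangement of Shapley's formula yields the three axioms that are not immediate from the definition. Uniqueness follows by combining the resulting orthogonality condition with Shapley's basis of games.

2. [Sec. 4] We show that uniqueness persists when the causal diagram is fixed. The original argument does not cover this case, because its test models need not exist on a given diagram.

Complete proofs are in Appendix B. The proof of the main theorem is Appendix B.1.

## 2. Preliminaries

**Notation.** Let $[n]:=\{1,\dots,n\}$ and $\overline S:=[n]\setminus S$. A *game* is a function $g:2^{[n]}\to\mathbb R$ with $g(\emptyset)=0$. We identify a vector $x\in\mathbb R^n$ with the game $x(S):=\sum_{i\in S}x_i$, and put $Z:=\{z\in\mathbb R^n: z([n])=0\}$. A *weight* is a function $\omega:2^{[n]}\to(0,\infty)$. It defines the inner product

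$$\langle g,h\rangle_\omega:=\sum_{S\subseteq[n]}\omega(S)\,g(S)\,h(S).$$

An *$\omega$-fit* of $g$ is a vector $x$ that minimizes $\langle g-x,g-x\rangle_\omega$ subject to $x([n])=g([n])$.

**Structural Causal Models.** In a structural causal model (SCM), each observed variable is a function of its parents and of exogenous variables (Pearl, 2000). The causal diagram has a directed edge for each parent and bidirected edges for dependent exogenous variables. It has no directed cycle. As usual, a function may ignore some of its arguments. The intervention $do(\mathbf v_S)$ replaces the function for $V_i$ by the constant $v_i$ for every $i\in S$.

**Shapley Value.** Let $p_s:=s!\,(n-1-s)!/n!$ for $0\le s<n$, and let $p_{-1}=p_n:=0$. The Shapley value of a game $g$ is the vector with entries

$$\mathrm{Sh}_i(g):=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|}\,\{g(S\cup\{i\})-g(S)\}.\tag{1}$$

It is linear in $g$. The coefficients in Eq. (1) sum to one, since each of the $n$ sizes of $S$ contributes $1/n$. Hence

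$$\mathrm{Sh}(x)=x\quad\text{for all }x\in\mathbb R^n.\tag{2}$$

### 2.1. Problem Definition

Fix values $\mathbf v=(v_1,\dots,v_n)$ of discrete variables $\mathbf V$. A *model* is an SCM $\mathcal M$ over $(\mathbf V,Y)$ in which $Y$ is bounded and has no children. Following Jung et al. (2022), we center $Y$ so that $\mathbb E[Y]=0$. Write $P_S$ for the distribution of $Y$ under $do(\mathbf v_S)$. The game of $\mathcal M$ is

$$\nu_{\mathcal M}(S):=\mathbb E[Y\mid do(\mathbf v_S)].$$

A *causal contribution measure* on a class of models assigns a vector $\phi(\mathcal M)\in\mathbb R^n$ to each model in the class. It may depend on any feature of $\mathcal M$. In particular, we do not assume that it is a function of $\nu_{\mathcal M}$.

## 3. Axioms for Causal Contribution

The axioms and the definition below are those of Jung et al. (2022).

**Axiom 1 (Desiderata for Causal Contribution).** There is a weight $\omega$ such that, for every model $\mathcal M$ in the class, the vector $\phi=\phi(\mathcal M)$ has the following properties:

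1. **Perfect assignment:** $\sum_i\phi_i=\mathbb E[Y\mid do(\mathbf v)]$.
2. **Causal irrelevance:** $\phi_i=0$ whenever $P_{S\cup\{i\}}=P_S$ for all $S\subseteq[n]\setminus\{i\}$.
3. **Causal symmetry:** $\phi_i=\phi_j$ whenever $P_{S\cup\{i\}}=P_{S\cup\{j\}}$ for all $S\subseteq[n]\setminus\{i,j\}$.
4. **Causal approximation:** $\phi$ is an $\omega$-fit of $\nu_{\mathcal M}$.

The weight is arbitrary. It need not be a function of $|S|$.

**Definition 1 (*do*-Shapley).** The *do*-Shapley is the measure $\mathcal M\mapsto\mathrm{Sh}(\nu_{\mathcal M})$.

**Theorem 1 (Uniqueness of the *do*-Shapley; Jung et al., 2022).** *On the class of all models, the do-Shapley satisfies Axiom 1, and no other measure does.*

**Remark 1 (Reading of causal approximation).** *We have made explicit two conventions that the original statement omits and the original proof uses. The minimum is taken over perfect assignments, as in the theorem of Charnes et al. (1988) invoked there. The weight is the same for all models, as Eq. (D.1) there requires. Theorem 1 is false if either convention is dropped; see Appendix A.*

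The proof rests on one identity. Collecting terms in Eq. (1) gives, for the weight $\kappa(S):=p_{|S|-1}+p_{|S|}$,

$$\sum_i z_i\,\mathrm{Sh}_i(g)=\langle g,z\rangle_\kappa\qquad\text{for all games }g\text{ and all }z\in Z.\tag{3}$$

Apply it to the residual $g=\nu_{\mathcal M}-\mathrm{Sh}(\nu_{\mathcal M})$. The left side vanishes by Eq. (2). So the residual is orthogonal to $Z$, which is exactly the condition for $\mathrm{Sh}(\nu_{\mathcal M})$ to be a $\kappa$-fit.

For uniqueness, the first three axioms force the same orthogonality, now for the unknown weight $\omega$, in models like Example 1. The condition is linear in the game, so it then holds in every model.

### 3.1. Relation with Other Work

Table 1 compares our proof with the original and with the shortest proof that we can assemble from other published arguments.

| | *Causal approximation* | *Uniqueness* |
|---|---|---|
| Original | Cited | Two inductions on coefficients, a cited criterion, a recurrence |
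| Assembled | Compute the Gram matrix, solve the system, match with Eq. (1) | Linearity of the minimizer, then the unanimity basis |
| **This paper** | Apply Eq. (3) to the residual | Orthogonality on the unanimity basis |

Table 1: The two substantial steps in three proofs of Theorem 1.

**The Original Proof.** Jung et al. (2022, App. D.1) determine the coefficients of a linear measure one axiom at a time, in the manner of Weber (1988). Their canonical SCMs are specified through expectations only, whereas causal irrelevance and causal symmetry concern distributions. Our parity models are explicit versions of those SCMs, for which the distributional hypotheses can be checked directly.

**Least-Squares Values.** The regression characterization of the Shapley value is due to Charnes et al. (1988) and underlies KernelSHAP (Lundberg & Lee, 2017). Musco & Witter (2025) give a self-contained proof, to which Fumagalli et al. (2026) refer as the modern one. It follows the route in the second row of Table 1. Faigle & Grabisch (2016) solve the corresponding Karush–Kuhn–Tucker system for a wider family of weights.

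Eq. (3) is known in other forms. Ruiz et al. (1998) relate least-squares weights to the coefficients of semivalues. Fumagalli et al. (2023, Thm. 4.4) give a coordinate form of the identity, and Fumagalli et al. (2024) compare it with the regression solution after inverting the Gram matrix. Chen et al. (2025, Thm. 2.1) obtain a matrix form by solving the regression. Our main simplification is to apply the identity to the residual, which makes solving the regression unnecessary. We have not seen this step in earlier proofs.

**Shapley's Uniqueness Argument.** Determining a value on the unanimity games and extending linearly is the idea of Shapley (1953), and our uniqueness half is an adaptation of it. One could supply the linearity by showing that constrained minimizers exist and depend linearly on the game (Faigle & Grabisch, 2016, Lemma 2.1). We extend the orthogonality condition instead, so one elementary lemma serves both halves of the proof.

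## 4. Uniqueness of the *do*-Shapley on a Fixed Graph

In applications, the causal diagram $G$ is given, and a measure and its weight could be tailored to it. Theorem 1 does not exclude such measures, and its test games may be unavailable. For example, every model on $V_1\to V_2\to Y$ has $\nu_{\mathcal M}(\{1,2\})=\nu_{\mathcal M}(\{2\})$, so the game of Example 1 does not occur. The conclusion nevertheless holds.

**Theorem 2 (Uniqueness on a Fixed Graph).** *Let $G$ be a causal diagram over $(\mathbf V,Y)$ in which $Y$ has no children. On the class of models with diagram $G$, the do-Shapley is the only measure satisfying Axiom 1.*

Only the test models change. We replace parities by disjunctions that propagate along the edges of $G$. To show that their games span, we use the observation that $\nu_{\mathcal M}(S)$ depends only on which variables can still reach $Y$ without meeting $S$. That observation is due to Parafita et al. (2025) and Witter et al. (2026), who use it for computation. We reprove it in Appendix B.2. The subsequent expansion over a restricted family of coalitions is a standard device (cf. Owen, 1986).

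## 5. Conclusion

We proved the axiomatic characterization of the *do*-Shapley (Thm. 1) by expanding a square, rearranging Shapley's formula, and examining parity models. The same argument with different test models gives the characterization on every fixed causal diagram (Thm. 2).

# Appendix

Throughout the appendix, $\sigma_i:=1$ if $V_i=v_i$, and $\sigma_i:=-1$ otherwise.

## A. Details on Remark 1

These examples are not used in the proofs. In both, the $V_i$ are independent, have no parents, and satisfy $P(V_i=v_i)=1/2$.

**Example A.1 (Without the constraint, no measure exists).** Let $n\ge2$ and $Y=\sigma_1\cdots\sigma_n$. The game $\nu$ of this model is $1$ at $[n]$ and $0$ elsewhere. Perfect assignment and causal symmetry force $x=(1/n,\dots,1/n)$. At this point, for every weight $\omega$,

$$\frac{\partial}{\partial x_1}\langle\nu-x,\nu-x\rangle_\omega=\frac2n\sum_{S\ni1,\;S\ne[n]}\omega(S)\,|S|>0.$$

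So $x$ is not an unconstrained minimizer.

**Example A.2 (With model-dependent weights, uniqueness fails).** Let $n=2$ and $Y=\sigma_1+2\sigma_2+3\sigma_1\sigma_2$. The game takes the values $1,2,6$ at $\{1\},\{2\},\{1,2\}$, so causal irrelevance and causal symmetry impose nothing. The *do*-Shapley is $(5/2,7/2)$. However, $(2,4)$ minimizes $2(1-x_1)^2+(2-x_2)^2$ subject to $x_1+x_2=6$. Changing the *do*-Shapley to $(2,4)$ on this one model would therefore give a second admissible measure.

## B. Proofs

### B.1. Proofs from Section 3

**Theorem B.1 (Restated Theorem 1).** *On the class of all models, the do-Shapley satisfies Axiom 1, and no other measure does.*

The two assertions are Lemmas S.2 and S.3. Both use the usual orthogonality criterion for least squares.

**Lemma S.1 (Orthogonality).** *A vector $x$ with $x([n])=g([n])$ is an $\omega$-fit of $g$ if and only if $\langle g-x,z\rangle_\omega=0$ for all $z\in Z$. In that case it is the only $\omega$-fit.*

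*Proof.* The other feasible vectors are $x+tz$ with $t\neq 0$ and $0\ne z\in Z$. Moving to such a vector changes the objective by

$$t^2\langle z,z\rangle_\omega-2t\langle g-x,z\rangle_\omega.$$

This is positive if $\langle g-x,z\rangle_\omega=0$. Otherwise it is negative for some small $t$. □

**Lemma S.2 (Soundness).** *The do-Shapley satisfies Axiom 1 with the weight $\kappa(S)=p_{|S|-1}+p_{|S|}>0$.*

*Proof.* In Eq. (1), the coefficient of $g(S)$ is $p_{|S|-1}$ if $i\in S$, and $-p_{|S|}$ otherwise. Hence, for every game $g$ and every $z\in\mathbb R^n$,

$$\sum_i z_i\,\mathrm{Sh}_i(g)=\sum_{S\subseteq[n]}\big\{p_{|S|-1}\,z(S)-p_{|S|}\,z(\overline S)\big\}\,g(S).\tag{B.1}$$

For $z\in Z$ we have $z(\overline S)=-z(S)$, which proves Eq. (3). Now let $\nu:=\nu_{\mathcal M}$ and $x:=\mathrm{Sh}(\nu)$.

**Perfect assignment.** Take $g=\nu$ and $z=(1,\dots,1)$ in Eq. (B.1). A set of size $s$ has coefficient $sp_{s-1}-(n-s)p_s$. For $0<s<n$, both terms equal $s!\,(n-s)!/n!$ and cancel. For $s=n$, the coefficient is $1$. Since $\nu(\emptyset)=0$, we get $x([n])=\nu([n])$.

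**Causal irrelevance.** Under the hypothesis, every term of Eq. (1) for $\mathrm{Sh}_i(\nu)$ is zero.

**Causal symmetry.** In Eq. (3), take $g=\nu$ and let $z$ be the difference of the $i$th and $j$th unit vectors. Sets containing both or neither of $i,j$ contribute nothing. For $S\subseteq[n]\setminus\{i,j\}$, the terms for $S\cup\{i\}$ and $S\cup\{j\}$ cancel under the hypothesis. So $x_i=x_j$.

**Causal approximation.** By linearity and Eq. (2), $\mathrm{Sh}(\nu-x)=x-x=0$. So Eq. (3) gives $\langle\nu-x,z\rangle_\kappa=0$ for all $z\in Z$. By Lemma S.1, $x$ is a $\kappa$-fit of $\nu$. □

**Lemma S.3 (Completeness).** *If $\phi$ satisfies Axiom 1 with some weight $\omega$, then $\phi$ is the do-Shapley.*

*Proof.* For nonempty $T\subseteq[n]$, define the *parity model* $\mathcal M_T$ as follows. The $V_i$ are independent and have no parents, $P(V_i=v_i)=1/2$, and $Y=\prod_{i\in T}\sigma_i$.

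Under $do(\mathbf v_S)$, the outcome is $1$ if $T\subseteq S$, and is uniform on $\{-1,1\}$ otherwise. So the game of $\mathcal M_T$ is $u_T(S):=\mathbb 1[T\subseteq S]$. Moreover, causal irrelevance applies to every $i\notin T$, and causal symmetry applies to every pair in $T$. With perfect assignment, they force the contribution $1/|T|$ on $T$ and $0$ elsewhere. This holds for both $\phi$ and the *do*-Shapley, so $\phi(\mathcal M_T)=\mathrm{Sh}(u_T)$.

By causal approximation and Lemma S.1, each $g=u_T$ therefore satisfies

$$\langle g-\mathrm{Sh}(g),z\rangle_\omega=0\quad\text{for all }z\in Z.\tag{B.2}$$

This condition is linear in $g$. Every game can be written as $g=\sum_{T\ne\emptyset}c_Tu_T$, by setting $c_T:=g(T)-\sum_{\emptyset\ne R\subsetneq T}c_R$ recursively. Hence Eq. (B.2) holds for $g=\nu_{\mathcal M}$, for every model $\mathcal M$. Since the *do*-Shapley is a perfect assignment, Lemma S.1 shows that $\mathrm{Sh}(\nu_{\mathcal M})$ is the only $\omega$-fit of $\nu_{\mathcal M}$. It therefore equals $\phi(\mathcal M)$. □

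This proves Theorem 1. The same proof applies to any class of models that contains the parity models.

### B.2. Proofs from Section 4

**Theorem B.2 (Restated Theorem 2).** *Let $G$ be a causal diagram over $(\mathbf V,Y)$ in which $Y$ has no children. On the class of models with diagram $G$, the do-Shapley is the only measure satisfying Axiom 1.*

*Proof.* Soundness is Lemma S.2. Let $\phi$ satisfy Axiom 1 on this class with weight $\omega$. As in Lemma S.3, it suffices to prove Eq. (B.2) for the game of every model in the class.

Call $T\subseteq[n]$ *rooted* if each $V_i$ with $i\in T$ has a directed path to $Y$ inside $\mathbf V_T\cup\{Y\}$. The empty set is rooted, and so is any union of rooted sets. Put $o_T(S):=\mathbb 1[S\cap T\ne\emptyset]$.

**Test models.** Let $T$ be nonempty and rooted, and choose values $v_i'\ne v_i$. Say that a variable is *triggered* if it has a parent $V_j$ with $j\in T$ and $V_j=v_j$. Define a model as follows:

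- $V_i=v_i$ if $i\in T$ and $V_i$ is triggered, and $V_i=v_i'$ otherwise.
- $Y=1$ if $Y$ is triggered, and $Y=0$ otherwise.

All other arguments prescribed by $G$, including exogenous ones, are ignored.

Consider $do(\mathbf v_S)$. If $S\cap T=\emptyset$, then induction along a topological order shows that nothing is triggered, so $Y=0$. If $i\in S\cap T$, then every later vertex on a path from $V_i$ to $Y$ inside $\mathbf V_T\cup\{Y\}$ is triggered, so $Y=1$. Thus $Y=o_T(S)$ with probability one.

Causal irrelevance applies outside $T$, and causal symmetry applies within $T$. So $\phi$ and the *do*-Shapley both assign $1/|T|$ on $T$ and $0$ elsewhere. By causal approximation and Lemma S.1, Eq. (B.2) holds for $g=o_T$.

**Spanning.** Let $\nu$ be the game of any model with diagram $G$. Let $A(S)$ be the largest rooted set disjoint from $S$. Suppose that $V_j$ is a parent of a vertex in $\mathbf V_{A(S)}\cup\{Y\}$ and that $j\notin A(S)$. Then $A(S)\cup\{j\}$ is rooted, so maximality gives $j\in S$.

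Under $do(\mathbf v_S)$, the variables in $\mathbf V_{A(S)}\cup\{Y\}$ thus keep their structural functions, while all their other parents are held at the values in $\mathbf v$. Hence $\nu(S)=h(A(S))$ for some function $h$ on the rooted sets.

Define $c_T:=h(T)-\sum_{R\subsetneq T}c_R$ recursively, where $T$ and $R$ range over rooted sets. A rooted set lies in $A(S)$ exactly when it is disjoint from $S$. Therefore

$$\nu(S)=\sum_{T\subseteq A(S)}c_T=\sum_T c_T\{1-o_T(S)\}.$$

Taking $S=\emptyset$ gives $\sum_Tc_T=0$. So $\nu=-\sum_{T\ne\emptyset}c_T\,o_T$, and Eq. (B.2) holds for $\nu$ by linearity. □
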